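\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\e}{\mathrm{e}}

\begin{document}

\begin{center}
{\bf\Large Averaging with Unknown Errors and Correlations:}\\[2mm]
{\bf\Large Curvature in Place of the Covariance Matrix}\\[5mm]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
A single Gaussian data vector is considered, with a completely unknown covariance matrix and a known compact model for its mean. For a linear function of the mean, confidence intervals which are valid for every covariance matrix and shrink to zero with the noise exist if and only if each straight line along which the function varies meets the model in a set of length zero. The minimum $\chi^2$ then supplies the error, at the optimal rate for all semi-algebraic models. For an average of $n$ measurements with known smooth response functions and sufficiently different error asymmetries, the optimal width at the nominal errors is of order $n^{-1/4}$. Its constant is determined in the limit of high confidence level.
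\end{abstract}

\section{Introduction}

The error of a weighted average, or of any least squares fit, is calculated from the covariance matrix of the inputs. When that matrix is in doubt, the $\chi^2$ of the fit is consulted. A large value is read as a sign of underestimated errors \cite{birge}, and a small one as a sign of positive correlations \cite{ms95}. Schmelling \cite{ms00} joins the two readings in one scaling rule. As a separate matter he traces asymmetric errors to a non-linear relation between a Gaussian measurement and the parameter, and corrects the resulting bias to leading order.

Underestimated errors and positive correlations can, however, occur together, and their effects on $\chi^2$ can cancel exactly. The question behind all scaling rules is therefore whether a good fit can certify an accurate result when the covariance matrix is not trusted at all. For symmetric errors it cannot. It will be shown that the non-linearity behind asymmetric errors changes this answer.

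Throughout, the model for the mean is known and the noise is Gaussian unless stated otherwise. After the definitions, an error estimate is constructed from $\chi^2$ which has guaranteed coverage for every covariance matrix (Theorem~\ref{th:valid}). Straight lines are then shown to be the only obstruction to its shrinking in compact models, and the optimal rates are found for semi-algebraic models and for smooth models with finite order of contact with lines (Theorem~\ref{th:lines}). A non-asymptotic comparison with all other methods, at a changed confidence level, holds for every closed model (Theorem~\ref{th:general}). Finally, averages with asymmetric errors are treated. A closed formula is given (Theorem~\ref{th:plane}), and under regularity conditions the optimal width for many measurements is determined, with a constant which becomes exact at high confidence level (Theorem~\ref{th:many}).

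\section{Fits with an Unknown Covariance Matrix}

Let $x\in\R^n$ be Gaussian with mean $m$ and covariance matrix $C$, which may be singular. The mean belongs to a known non-empty closed set $M$, the model. The components are expressed in units of their quoted errors, so that $C=\one$ is the nominal case and
\[
 \chi^2_{\min}(x)=\min_{m\in M}|x-m|^2 .
\]
The quantity of interest is $\theta=w\cdot m$, for a given unit vector of weights $w$. Below, $\xi$ is a standard Gaussian vector, and $\varphi$ and $\Phi$ are the standard Gaussian density and distribution function.

Fix $\alpha,\beta>0$ with $\alpha+\beta<1$. A confidence set $S(x)\subset\R$ is called \emph{valid} if
\begin{equation}\label{eq:valid}
 P_{m,C}\big(\theta\in S(x)\big)\ge 1-\alpha
 \qquad\text{for all $m\in M$ and all $C$.}
\end{equation}
It has \emph{precision} $\delta$ at noise level $\eps>0$ if
\begin{equation}\label{eq:prec}
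 P_{m,\eps^2\one}\big(S(x)\subset[\theta-\delta,\theta+\delta]\big)\ge 1-\beta
 \qquad\text{for all $m\in M$.}
\end{equation}
These events are assumed to be measurable. The infimum of $\delta$ over valid sets is denoted by $\delta^*(\eps,\alpha)$. Thus coverage is demanded always, and a short interval only when the data are in fact good. The sets competing in the infimum may depend on $\eps$.

For an average with symmetric errors $\sigma_i$, the model is the straight line $m_i=\mu/\sigma_i$. A common Gaussian shift of any size along this line leaves $\chi^2_{\min}$ unchanged, so that no scaling rule can detect it. Related impossibility results for linear regression are given in \cite{pp}. Existing treatments of hidden correlations accordingly assume that part of $C$ is known. Hartung \cite{hartung} estimates a common correlation coefficient from the scatter of the data. Koch \cite{koch} takes diagonal blocks as known and inflates the errors to the worst case. Cocci and Plagborg-M{\o}ller \cite{cpm} take the diagonal as known and minimize the worst-case variance, which for an average leaves only the best single measurement. For parameter errors the last two works linearize the model, and this removes the effect studied here.

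The closest earlier results concern a single observation with unknown variance. An interval $x\pm c\,|x-a|$, with $a$ fixed in advance, has guaranteed coverage \cite{ar,bm,edelman}, and Portnoy \cite{portnoy} discusses a multivariate version. These sets are short only near the one point $a$. The representation of a symmetric unimodal law as a mixture of uniform laws, due to Khinchine and familiar in that problem, is also the starting point below. The aim here is an interval which is short along an entire model.

\section{Errors from the Goodness of Fit}

\subsection{A Universal Error Estimate}

The \emph{extent} $T(J)$ of a straight segment $J\subset\R^n$ is the length of the interval $w\cdot J$. Let $f\ge0$ be any Borel function on $\R^n$, with small values indicating a good fit. Let $F_J(r)$ be the fraction of $J$ on which $f\le r$, and put
\begin{equation}\label{eq:Delta}
 \Delta(x)=\tfrac12\sup\big\{T(J):\ F_J(f(x))>\alpha\big\},
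\end{equation}
with $\sup\emptyset=0$. In words, one looks for the longest segment of which more than a fraction $\alpha$ fits as well as the data do. Being a monotonic function of $f$, $\Delta$ is measurable.

\begin{theorem}\label{th:valid}
For every dimension $n$, every mean $m\in\R^n$ and every covariance matrix,
\[
 P\big(|w\cdot x-w\cdot m|>\Delta(x)\big)\le\alpha .
\]
If $x$ has an arbitrary log-concave distribution with mean $m$, the same holds with $4\alpha$ on the right.
\end{theorem}

\begin{proof}
First let $x$ be uniform on a segment $J$ with midpoint $x_0$. If $|w\cdot(x-x_0)|>\Delta(x)$, then $T(J)>2\Delta(x)$, and eq.~\eqref{eq:Delta} forces $F_J(f(x))\le\alpha$. Since $F_J$ is the distribution function of $f(x)$, it follows that
\begin{equation}\label{eq:segment}
 P\big(|w\cdot(x-x_0)|>\Delta(x)\big)\le\alpha
 \qquad\text{for $x$ uniform on $J$.}
\end{equation}
Now let $x$ be Gaussian and $t=w\cdot(x-m)$. If $t$ has variance zero there is nothing to prove. Otherwise put $v=Cw/(w^TCw)$ and $x_0=x-tv$. Then $x_0$ is independent of $t$, and $w\cdot x_0=w\cdot m$. A centred Gaussian variable is a mixture of uniform variables on intervals $[-b,b]$. Hence $x$ is a mixture of uniform distributions on segments whose midpoints all satisfy $w\cdot x_0=w\cdot m$, and eq.~\eqref{eq:segment} can be averaged. The log-concave case is treated in the appendix.
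\end{proof}

Note that the coverage does not even require $m\in M$. The model serves only to make the interval short. Let $M_r$ be the set of points within distance $r$ of $M$, and define
\begin{equation}\label{eq:omega}
 \omega(r)=\sup\{T(J):\ \text{more than a fraction $\alpha$ of $J$ lies in $M_r$}\}.
\end{equation}
The choice $f=\chi^2_{\min}$ gives the valid interval
\begin{equation}\label{eq:rule}
 w\cdot x\ \pm\ \tfrac12\,\omega\Big(\sqrt{\chi^2_{\min}}\Big).
\end{equation}
The function $\omega$ will play the role which the modulus of continuity has for known noise \cite{donoho,cailow}.

\subsection{Straight Lines as the Only Obstruction}

The lower bounds rest on the fact that one common systematic error moves the data along a straight line. Put $p(y)=\Phi\big(\Phi^{-1}(1-\beta)-2y\big)$.

\begin{lemma}\label{lem:low}
Let $r\ge0$, $x_0\in M_r$, $w\cdot v=1$ and $E=\{t:\ x_0+tv\in M_r\}$. Let $t$ be a centred Gaussian variable with any variance $\tau^2$. A valid set with precision $\delta$ at noise level $\eps$ satisfies
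\[
 \alpha\ \ge\ p(r/\eps)\;P\big(t\in E,\ |t|>\delta+2r\big).
\]
\end{lemma}

\begin{proof}
Choose $m_0\in M$ with $|m_0-x_0|\le r$, and let $A=\{x:\ w\cdot m_0\notin S(x)\}$. For $t\in E$ there is $m_t\in M$ with $|m_0+tv-m_t|\le 2r$. If also $|t|>\delta+2r$, then $|w\cdot(m_t-m_0)|>\delta$, so that $P_{m_t,\eps^2\one}(A)\ge1-\beta$. By the Neyman--Pearson lemma, moving the mean to $m_0+tv$ leaves a probability of at least $p(r/\eps)$. Averaging over $t$ produces the Gaussian with mean $m_0$ and covariance $\eps^2\one+\tau^2vv^T$, under which $P(A)\le\alpha$.
\end{proof}

Let $\lambda(r)$ be the supremum of the extents of segments contained in $M_r$. A set is semi-algebraic if it is described by finitely many polynomial equations and inequalities. A line $m+tv$ has contact of order at least $k$ with a manifold at $m$ if its distance from the manifold is $O(|t|^k)$. The symbol $\asymp$ means equality up to positive constant factors.

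\begin{theorem}\label{th:lines}
Let $M$ be compact, and let $\eps\to0$ with $M,w,\alpha,\beta$ fixed.
\begin{itemize}
\item[(a)] One has $\delta^*\to0$ if and only if every line on which $w\cdot x$ is not constant meets $M$ in a set of length zero. Otherwise $\delta^*$ is bounded away from zero.
\item[(b)] If $M$ is semi-algebraic, then $\delta^*+\eps\asymp\lambda(\eps)\asymp\eps^q$ for a rational $q\in[0,1]$.
\item[(c)] Let $M$ lie in a smooth embedded manifold with which no line has contact of order above $k$ at a point of $M$. Then $\delta^*=O(\eps^{1/k})$. If $k\ge2$, and order $k$ is reached by a line with $w\cdot v\ne0$ at a point interior to $M$ within the manifold, then $\delta^*\asymp\eps^{1/k}$.
\end{itemize}
All upper bounds are attained by the interval \eqref{eq:rule}, which does not use $\eps$.
\end{theorem}

\begin{proof}
Let $\ell(r)$ be the supremum over lines $L$ of the Lebesgue measure of $w\cdot(L\cap M_r)$. Then $\omega(r)\le\ell(r)/\alpha$. With probability at least $1-\beta$ one has $\sqrt{\chi^2_{\min}}\le|x-m|\le c_0\eps$, where $c_0=\sqrt{n/\beta}$. The interval \eqref{eq:rule} therefore gives
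\begin{equation}\label{eq:up}
 \delta^*\le c_0\eps+\frac{\ell(c_0\eps)}{2\alpha}.
\end{equation}
For a converse choose $c_1>0$ with $p(c_1)>\alpha$, and then $b>1$ with $2\,[\Phi(b)-\Phi(1/b)]\,p(c_1)>\alpha$. Given a segment of extent $T>0$ in $M_r$, where $r=c_1\eps$, apply Lemma~\ref{lem:low} at its midpoint with $\tau=T/(2b)$. The inequality $\delta+2r\le\tau/b$ is then impossible, whence
\begin{equation}\label{eq:down}
 \delta^*+2c_1\eps\ \ge\ \frac{\lambda(c_1\eps)}{2b^2}.
\end{equation}

(a) Suppose that $\ell(r)$ does not tend to zero. Then there are $c>0$, $r_j\to0$ and lines $y_j+tv_j$, with $y_j\in M_{r_j}$ and $|v_j|=1$, such that the sets $E_j=\{t:\ y_j+tv_j\in M_{r_j}\}$ satisfy $|w\cdot v_j|\,|E_j|\ge c$. Along a subsequence $y_j\to y$ and $v_j\to v$. The $E_j$ lie in one bounded interval, and any $t$ belonging to infinitely many of them has $y+tv\in M$. By Fatou's lemma,
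\[
 |w\cdot v|\;\big|\{t:\ y+tv\in M\}\big|\ge c .
\]
So the condition on lines implies $\ell(r)\to0$, and eq.~\eqref{eq:up} gives $\delta^*\to0$.

If the condition fails on some line, let $x_0$ be a Lebesgue density point of its intersection with $M$, and use Lemma~\ref{lem:low} with $r=0$. For small enough $\tau>0$ one has $(1-\beta)P(t\in E)>\alpha$. With this $\tau$ the lemma bounds $\delta$ from below by a positive number independent of $\eps$.

(b) Three standard facts are used \cite{bcr}. Sets defined by first-order formulas from semi-algebraic sets are semi-algebraic. The members of a semi-algebraic family have a bounded number of connected components. A positive semi-algebraic function is asymptotic to $cr^q$ as $r\to0^+$, with $c>0$ and $q$ rational. Thus each $L\cap M_r$ consists of at most $K$ intervals, with $K$ independent of $L$ and $r$, so that $\ell\le K\lambda$. Also $\lambda(r)\asymp r^q$, and $0\le q\le1$ because $2r\le\lambda(r)\le\lambda(1)$ for $r\le1$. The claim follows from eqs.~\eqref{eq:up} and \eqref{eq:down}.

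(c) It is shown in the appendix that $\ell(r)=O(r^{1/k})$. A line with contact of order $k$ as in the statement gives $\lambda(r)\ge c\,r^{1/k}$ for small $r$. Again eqs.~\eqref{eq:up} and \eqref{eq:down} apply.
\end{proof}

For a smooth curve with non-vanishing curvature, along which $\theta$ varies, the price of knowing nothing about $C$ is thus a change of rate from $\eps$ to $\sqrt\eps$.

\subsection{Arbitrary Models in Many Dimensions}

For large $n$ the value of $\chi^2_{\min}$ is dominated by directions which say nothing about the bending of the model. These can be discarded. Consider the deviations of model points from chords,
\begin{equation}\label{eq:chord}
 v=m_2-q\,m_1-(1-q)\,m_3,\qquad m_i\in M,\quad 0\le q\le1 .
\end{equation}
Let $W$ consist of $w$ and of all vectors $v/|v|$ with $|v|>\eps$. Define
\[
 \|y\|=\sup_{u\in W}|u\cdot y|,\qquad
 f(x)=\inf_{m\in M}\|x-m\|,\qquad
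 G=\av{\|\xi\|}.
\]
One always has $\sqrt{2/\pi}\le G\le\sqrt n$.

\begin{theorem}\label{th:general}
Let $M$ be any closed model. Put $\rho=\eps\big(G+\sqrt{2\ln(1/\beta)}\big)$ and $\alpha'=\alpha\,p(2\rho/\eps)/10$. With the above $f$, the valid interval $w\cdot x\pm\Delta(x)$ has precision $\omega(2\rho)$, and
\[
 \delta^*(\eps,\alpha)\ \le\ \omega(2\rho)\ \le\ \frac4\alpha\,\big[\delta^*(\eps,\alpha')+4\rho\big].
\]
\end{theorem}

\begin{proof}
The seminorm is 1-Lipschitz, so Gaussian concentration \cite{blm} gives $P(\|\xi\|\ge G+y)\le\e^{-y^2/2}$. Hence $\|x-m\|<\rho$ with probability at least $1-\beta$. On this event $f(x)<\rho$ and $|w\cdot(x-m)|<\rho$.

Take a segment $J$ with extent $T>2\rho/\alpha$ and $F_J(f(x))>\alpha$. Let $x_1,x_3$ be the outermost points of the compact set $E=\{y\in J:\ f(y)\le f(x)\}$. Then $|w\cdot(x_1-x_3)|>\alpha T$. Choose $m_1,m_3\in M$ with $\|x_i-m_i\|<\rho$. The affine map $qx_1+(1-q)x_3\mapsto qm_1+(1-q)m_3$ takes $J$ to a segment of extent at least $T-2\rho/\alpha$.

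For $x_2=qx_1+(1-q)x_3\in E$ choose $m_2\in M$ with $\|x_2-m_2\|<\rho$. The vector $v$ of eq.~\eqref{eq:chord} then has $\|v\|<2\rho$. Either $|v|\le\eps<2\rho$, or $v/|v|\in W$ and $|v|=\|v\|<2\rho$. So the image of $E$ lies in $M_{2\rho}$, and $T\le\omega(2\rho)+2\rho/\alpha$. Segments parallel to $w$ and centred at a model point show that $\omega(2\rho)\ge4\rho/\alpha$. It follows that $\Delta(x)+\rho\le\omega(2\rho)$, which is the stated precision.

For the second inequality take a segment of extent $T>0$ with more than a fraction $\alpha$ in $M_{2\rho}$. Apply Lemma~\ref{lem:low}, with $\alpha'$ in place of $\alpha$, at one of these points, with $r=2\rho$ and $\tau=T$. If $\delta+4\rho\le\alpha T/4$, then the probability in the lemma is at least $\alpha\varphi(1)/2>\alpha/10$. This contradicts the definition of $\alpha'$.
\end{proof}

The two sides refer to different confidence levels, and $\alpha'$ decreases rapidly with $G$. The dimension, however, enters only through $G$. If $M$ is an $L$-Lipschitz image of the unit ball of $\R^d$, then $W\setminus\{w\}$ is a Lipschitz image of a set with $3d+1$ parameters. Dudley's entropy bound \cite{blm} gives $G=O\big(\sqrt{d\ln(2+L/\eps)}\big)$, whatever $n$ is.

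\section{Asymmetric Errors}

\subsection{Asymmetry as Curvature}

Following \cite{ms00}, let $\av{x_i}=s_i(\mu)$, with known increasing response functions and $\mu$ in a compact interval $I$ of positive length. Experiment $i$ quotes $s_i^{-1}(x_i)$, with errors $\sigma_{i\pm}$ obtained from $s_i^{-1}(x_i\pm1)$. Define, as functions of $\mu$,
\[
 \sigma_i=\frac1{s_i'},\qquad a_i=-\frac{s_i''}{s_i'},\qquad
 N=\sum_i\frac1{\sigma_i^2},\qquad \bar a=\frac1N\sum_i\frac{a_i}{\sigma_i^2}.
\]
If $s_i^{-1}$ is quadratic, as in \cite{ms00}, then $\sigma_i=(\sigma_{i+}+\sigma_{i-})/2$ and $a_i=(\sigma_{i+}-\sigma_{i-})/\sigma_i^2$, in terms of the errors quoted with central value $\mu$.

The model is the curve $s(I)$. Its unit tangent $w=s'/\sqrt N$ gives the weights of the usual average. The part of $s''$ orthogonal to $w$ has components $-(a_i-\bar a)/\sigma_i$. It will be written as $\Gamma\nu$, with a unit vector $\nu$ and
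\begin{equation}\label{eq:Gamma}
 \Gamma^2=\sum_i\frac{(a_i-\bar a)^2}{\sigma_i^2}.
\end{equation}
Thus $\Gamma^2$ has the form of a $\chi^2$ of the asymmetries. The ratio $\Gamma/N$ is the curvature of the model, which is Efron's statistical curvature \cite{efron} for $C=\one$.

In the quadratic case $a_i=1/[2(\mu-\mu_i^0)]$, where $\mu_i^0\notin I$ is the extreme value of $s_i^{-1}$, or $a_i=0$ for symmetric errors. Two such functions agree everywhere or nowhere. Since $\mu$ is a smooth increasing function of any positively weighted sum of the $s_i(\mu)$, Theorem~\ref{th:lines} leaves two possibilities. If all $a_i$ agree, the model is straight and no valid interval shrinks. If any two differ, the optimal precision for $\mu$ is of order $\sqrt\eps$.

\subsection{An Explicit Error from Two Weighted Sums}

Let $U$ and $V$ be two fixed linear combinations of the $x_i$, chosen such that the model projects onto a convex arc $\av V=h(\av U)$. The function $h$ can be continued beyond the arc by parabolas.

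\begin{theorem}\label{th:plane}
Let $h(u)-\kappa u^2/2$ be convex on $\R$, with $\kappa>0$. Let $(U,V)$ be Gaussian with any covariance matrix and mean $(u_0,h(u_0))$, and put $R=V-h(U)$. Then, with $K_\alpha^2=\coth(\e\alpha/2)$ and any $d,y>0$,
\begin{align}
 P\Big(|U-u_0|>K_\alpha\sqrt{2|R|/\kappa}\Big)&\le\alpha, \label{eq:self}\\
 P\big(|U-u_0|\ge d,\ |R|\le y\big)&\le\frac{4\varphi(1)\,y}{\kappa d^2}. \label{eq:near}
\end{align}
If the mean of $V$ is arbitrary, one still has
\begin{equation}\label{eq:far}
 P\big(|U-u_0|\ge d,\ |R|\le y\big)\le\frac{4\varphi(1)}{d}\sqrt{\frac y\kappa}.
\end{equation}
\end{theorem}

\begin{proof}
One may assume that $u_0=h(u_0)=0$ and that $U$ has positive variance. By convexity, $q(u)=h(u)/u$ satisfies
\begin{equation}\label{eq:slope}
 |q(u)-q(u')|\ge\tfrac12\kappa\,|u-u'|\qquad(u,u'\ne0).
\end{equation}

For eq.~\eqref{eq:self}, condition on $b=V/U$. Then $U$ is symmetric, and $|U|$ is a multiple of a $\chi$ variable with one or two degrees of freedom, according to the rank of the covariance matrix. The density of $\ln|U|$ is bounded by $\max_t 2t\varphi(t)$ or by $\max_t t^2\e^{-t^2/2}$, hence by $2/\e$. The event reads $|b-q(U)|<\kappa|U|/(2K_\alpha^2)$. By eq.~\eqref{eq:slope}, any two of its points obey $|u-u'|<(|u|+|u'|)/K_\alpha^2$. They therefore have the same sign, and their ratio is below $(K_\alpha^2+1)/(K_\alpha^2-1)=\exp(\e\alpha)$. The conditional probability is at most $\frac12\cdot\frac2\e\cdot\e\alpha=\alpha$.

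For eq.~\eqref{eq:near}, write $V=bU+Z$ with a constant $b$ and a centred Gaussian $Z$ independent of $U$. The function $k(t)=P(|t+Z|\le y)$ is even, non-increasing in $|t|$, and has integral $2y$. Any centred Gaussian density is at most $\varphi(1)/|u|$ at the point $u$. The probability is therefore at most
\[
 \frac{\varphi(1)}d\int_{|u|\ge d}k\big(u\,[b-q(u)]\big)\,du
 \le\frac{\varphi(1)}d\int k\big(d\,[b-q(u)]\big)\,du
 \le\frac{\varphi(1)}d\cdot\frac{2}{\kappa d}\cdot2y,
\]
where the last step uses eq.~\eqref{eq:slope}.

For eq.~\eqref{eq:far}, condition on $Z$, which now has arbitrary mean. Let $L$ be the measure of the compact set $\{u:\ |h(u)-bu-Z|\le y\}$. If $L>0$, this set contains three points with both gaps at least $L/2$. At the middle point $h$ lies below the chord of the outer ones by at least $\kappa L^2/8$ and by at most $2y$. So $L\le4\sqrt{y/\kappa}$, and the bound on the density completes the proof.
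\end{proof}

Eq.~\eqref{eq:self} says that $2|R|/\kappa$ may be used like a variance, with factors $1.57$ and $3.84$ in place of the usual $1$ and $1.96$ at confidence levels of $68.3\%$ and $95\%$. The reason is visible for the parabola $h=\kappa u^2/2$, where $\av R$ equals $-\kappa/2$ times the variance of $U$. This is the bias formula of \cite{ms00}. There a known variance gives the bias, while here the observed bias measures the unknown variance.

\subsection{The Limit of Many Measurements}

Now let $n\to\infty$. The response functions may depend on $n$. They are assumed to have three continuous derivatives and to satisfy, on $I$ and with a fixed constant $B$,
\begin{equation}\label{eq:reg}
 1/B\le s_i'\le B,\qquad |s_i''|,\ |s_i'''|\le B,\qquad \Gamma\ge\sqrt n/B .
\end{equation}
The last condition says that the spread of the asymmetries does not vanish. Validity now refers to the coverage of $\mu$, for all $\mu\in I$. With $z=\Phi^{-1}(1-\beta/2)$ define
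\begin{equation}\label{eq:dn}
 \delta_n(\mu)=\sqrt{\frac{4\varphi(1)\,z}{\alpha}}\;
 \left[\sum_i\frac{(a_i-\bar a)^2}{\sigma_i^2}\right]^{-1/4},
\end{equation}
which is of order $n^{-1/4}$. A set $S_n$ is said to \emph{reach the factor} $c$ if
\[
 P_{s(\mu),\one}\big(S_n\subset[\mu-c\,\delta_n(\mu),\ \mu+c\,\delta_n(\mu)]\big)\ge1-\beta
 \qquad\text{for all $\mu\in I$.}
\]

\begin{theorem}\label{th:many}
Assume eq.~\eqref{eq:reg}.
\begin{itemize}
\item[(a)] For every $\eta>0$ there are sets $S_n$, valid for every covariance matrix, which reach the factor $1+\eta$ for all large $n$.
\item[(b)] There is a constant $c(\alpha,\beta)>0$, with $c(\alpha,\beta)\to1$ as $\alpha\to0$ at fixed $\beta$, such that valid sets cannot reach a factor $c<c(\alpha,\beta)$ for infinitely many $n$. This remains true if coverage is required only for $C=\one+vv^T$ with $0\le v_i\le v_0$, for any fixed $v_0>0$.
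\end{itemize}
\end{theorem}

\begin{proof}[Proof of (a)]
Partition $I$ into cells $I_j$ of a small equal length $l$, independent of $n$. Let $I_j'$ be the union of $I_j$ and its neighbours. An index $j$ on $w,\nu,N,\Gamma$ means evaluation at the centre of $I_j$. Put
\[
 U_j=w_j\cdot x,\quad V_j=\nu_j\cdot x,\qquad
 u_j(\mu)=w_j\cdot s(\mu),\quad v_j(\mu)=\nu_j\cdot s(\mu).
\]
By eq.~\eqref{eq:reg}, $u_j'\ge\sqrt n/B^3$ on all of $I$, and $\nu$ and $\ln\Gamma$ are Lipschitz with constants depending only on $B$. On $I_j'$ one has
\[
 u_j'=\sqrt{N_j}\,(1+O(l)),\quad u_j''=O(\sqrt n),\quad
 v_j'=O(l\sqrt n),\quad v_j''=\Gamma_j\,(1+O(l)).
\]
The projected arc is thus a graph $v_j=h_j(u_j)$, with $h_j'=O(l)$ and $h_j''=(\Gamma_j/N_j)(1+O(l))$. Let $\kappa_j\asymp n^{-1/2}$ be the minimum of $h_j''$. Continue $h_j$ differentiably by parabolas with second derivative $\kappa_j$, and put
\[
 R_j=V_j-h_j(U_j),\qquad y=(1+\eta/2)\,z,\qquad
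 d_j=(1+\eta/2)\sqrt{\frac{4\varphi(1)z}{\alpha\kappa_j}} .
\]
A value $\mu_0\in I$ is excluded from $S_n$ in either of two cases:
\begin{itemize}
\item[(i)] $|R_j|\le y$ and $|U_j-u_j(\mu_0)|\ge d_j$ for the cell $I_j$ containing $\mu_0$;
\item[(ii)] $|R_j|\le y$ and $|U_j-u_j(\mu_0)|\ge n^{1/3}$ for some $j$.
\end{itemize}
Suppose that $\mu_0$ is true and $C$ is arbitrary. By eq.~\eqref{eq:near}, case (i) has probability at most $\alpha/(1+\eta/2)$. By eq.~\eqref{eq:far}, case (ii) has probability $O(n^{-1/12}/l)$, uniformly in $\mu_0$ and $C$. So $S_n$ is valid for large $n$. For the remaining $n$ take $S_n=I$.

Now let $x=s(\mu)+\xi$. For the at most three indices with $\mu\in I_j'$,
\[
 R_j=\nu_j\cdot\xi-h_j'(u_j(\mu))\,w_j\cdot\xi+O(n^{-1/2})\,(w_j\cdot\xi)^2 .
\]
Hence $\av{|R_j-\nu(\mu)\cdot\xi|}=O(l+n^{-1/2})$, where $\nu(\mu)\cdot\xi$ is standard Gaussian. Since $y>z$, for small $l$ and large $n$ the inequalities $|R_j|\le y$ and $|w_j\cdot\xi|\le n^{1/8}$ hold for all these indices with probability at least $1-\beta$, uniformly in $\mu$.

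On this event, case (ii) excludes every $\mu_0$ with $|\mu_0-\mu|\ge2B^3n^{-1/6}$. Any remaining $\mu_0$ lies in a cell $I_j$ with $\mu\in I_j'$. It survives case (i) only if $|u_j(\mu)-u_j(\mu_0)|<d_j+n^{1/8}$, which gives
\[
 |\mu_0-\mu|\le(1+\eta/2)\,\big(1+O(l)+o(1)\big)\,\delta_n(\mu).
\]
Choosing $l$ small enough proves (a).
\end{proof}

\begin{proof}[Proof of (b)]
Let $n$ run through values for which the factor $c$ is reached. Fix $\mu_0$ in the interior of $I$, evaluate $\Gamma$ and $\nu$ there, and put $g=\sqrt{2/\Gamma}\,s'(\mu_0)$. Define $\mu(t)$ by requiring that the component of $s(\mu(t))-s(\mu_0)$ along $g$ equals $tg$. Uniformly for bounded $t$, Taylor's formula gives
\begin{equation}\label{eq:parab}
 \mu(t)-\mu_0=t\sqrt{2/\Gamma}\,(1+o(1)),\qquad
 \big|s(\mu(t))-s(\mu_0)-tg-t^2\nu\big|=o(1),
\end{equation}
since the cubic remainder has norm $O(n^{1/2}n^{-3/4})$. Let $Q(t,r)$ be the probability that $\mu_0\notin S_n$ when
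\[
 x=s(\mu_0)+tg+(t^2+r)\,\nu+\xi .
\]
As $\delta_n(\mu(t))/\delta_n(\mu_0)\to1$, eq.~\eqref{eq:parab} implies
\begin{equation}\label{eq:power}
 Q(t,0)\ge1-\beta-o(1)\qquad\text{for each $t$ with}\quad |t|>d=c\sqrt{2\varphi(1)z/\alpha}.
\end{equation}
On the other hand, take $C=\one+vv^T$ with $v=\tau(g+b\nu)$ and $\tau>0$. The $g_i$ are positive and of order $n^{-1/4}$, while $\nu_i=O(n^{-1/2})$. So $0\le v_i\le v_0$ for large $n$, uniformly for bounded $b$. Coverage at $\mu_0$ then requires
\begin{equation}\label{eq:size}
 \alpha\ge\int\frac{dt}\tau\,\varphi(t/\tau)\;Q(t,\,bt-t^2).
\end{equation}

First set $b=0$. A shift of the mean by a vector of length $t^2$ changes probabilities by less than $t^2$. In the limit, therefore, $\alpha\ge2(1-\beta)\Phi(-d/\tau)-\tau^2$. With $\tau^2=(1-\alpha-\beta)/2$ this gives a positive lower bound on $d$, and thus on $c$, which depends only on $\alpha$ and $\beta$.

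To obtain the constant, fix any $D>d$. Conditioning on the component of $x$ along $\nu$ shows that $Q(t,r)=\int\psi(y)\varphi(y-r)\,dy$, with a function $0\le\psi\le1$ independent of $r$. Hence
\[
 \int_{-D}^DQ(t,r)\,dr=\int\psi(y)\,k_D(y)\,dy,\qquad
 k_D(y)=\int_{-D}^D\varphi(y-r)\,dr .
\]
The ratio $k_D(y)/\varphi(y)=\int_{-D}^D\e^{-r^2/2}\cosh(ry)\,dr$ increases with $|y|$. By the Neyman--Pearson lemma and eq.~\eqref{eq:power}, the integral of $Q$ is at least $\int_{-z}^zk_D(y)\,dy-o(1)$ for each $t\ge D$.

In eq.~\eqref{eq:size} now put $\tau=D$, keep only $t\in[D,D+\sqrt D]$, and average $b$ over $[D-1,D+\sqrt D+1]$. For each such $t$ the variable $r=t(b-t)$ covers $[-D,D]$, and $db=dr/t$. Fatou's lemma yields
\[
 \alpha\ \ge\ \frac{\sqrt D}{\sqrt D+2}\;\frac{\varphi(1+D^{-1/2})}{D\,(D+\sqrt D)}\int_{-z}^zk_D(y)\,dy
 \ =\ \frac{2\varphi(1)z}{D^2}\,\zeta(D).
\]
The factor $\zeta(D)$ so defined depends only on $D$ and $\beta$, and tends to one as $D\to\infty$. Finally fix $0<c'<1$. If $c<c'$, the choice $D=c'\sqrt{2\varphi(1)z/\alpha}$ is allowed and gives $c'^2\ge\zeta(D)$. This is false for all $\alpha$ below a threshold depending only on $c'$ and $\beta$.
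\end{proof}

The last sentence of the theorem shows that the rate $n^{-1/4}$ is not caused by exotic covariance matrices. One small, positively correlated systematic error, omitted from the quoted errors, already forces it. At high confidence level, protection against all other covariance matrices then costs asymptotically nothing.

\subsection{A Numerical Example}

In the example of \cite{ms00} every measurement has mean $\sqrt\mu$ and variance $0.5$, with $\mu=25$. All asymmetries agree, so the model is straight. Suppose that 100 such measurements are combined with 100 symmetric ones of the same nominal precision, with mean $\mu$ and variance $50$. Let $U$ and $V$ be the arithmetic means of the two groups. Then $h(u)=u^2$ and $\kappa=2$, and by eq.~\eqref{eq:self}
\[
 \sqrt\mu=U\pm1.57\,\sqrt{|V-U^2|}
\]
has coverage of at least $68\%$ for every $200\times200$ covariance matrix.

If the quoted errors are right and there are no correlations, $V-U^2$ is nearly standard Gaussian. The median half-width is then about $1.3$, compared with a nominal error of $0.05$ on $\sqrt\mu$. This large price reflects the small curvature $\Gamma/N=0.005$. By eq.~\eqref{eq:dn}, the optimal width exceeds the nominal error by a factor of order $(\Gamma/N)^{-1/2}$. For precise data the guarantee becomes informative. Agreement of $V$ and $U^2$ to one part in $10^6$ gives $\sqrt\mu$ to $0.4\%$ at $95\%$ confidence level, without the use of any quoted error.

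\section{Summary and Conclusions}

For Gaussian data the goodness of fit can be converted into an error which is valid whatever the true errors and correlations are. In a compact model this error shrinks with the noise, unless the model shares a set of positive length with a straight line along which the quantity of interest varies. In that case no method succeeds. For compact semi-algebraic models the longest segment within noise distance of the model gives the optimal rate.

For an average, the required curvature is supplied by differences between the asymmetries of the errors. Under the conditions \eqref{eq:reg}, eq.~\eqref{eq:dn} gives the optimal order of the width at each confidence level, and the optimal constant as that level tends to one. The exact constant at a fixed level is not determined here. The response functions have to be known, and the noise has to be Gaussian in the primary measurements, or log-concave for Theorem~\ref{th:valid}. A common random shift of $\mu$ itself moves the data along the curve and is not covered.

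\appendix
\section*{Appendix: Auxiliary Estimates}

\paragraph{Log-concave distributions.}
The second part of Theorem~\ref{th:valid} uses the localization theorem of Fradelizi and Gu\'edon \cite{fg}. Let $g$ be continuous on a compact convex set, and consider the log-concave probability measures on that set with $\int g\,dP\ge0$. A convex upper semi-continuous functional of $P$ attains its maximum either at a point mass with $g\ge0$, or at a measure with a log-affine density on a segment and $\int g\,dP=0$.

Let $A_c=\{x:\ w\cdot x-\Delta(x)>c\}$. It will first be shown that $P(A_c)\le2\alpha$ if $P$ is log-concave with compact support and $\av{w\cdot x}\le c$. By inner regularity it suffices to bound $P(A)$ for compact $A\subset A_c$. This functional is linear and upper semi-continuous, so the theorem applies with $g=c-w\cdot x$. Point masses and segments of extent zero give $P(A)=0$.

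On any other segment, $t=w\cdot x-c$ has mean zero and a log-affine density $\pi$ on an interval $[-a,b]$. Let $E\subset(0,\infty)$ be the set of $t$ for which the corresponding point of the line lies in $A$. Eq.~\eqref{eq:segment} gives $|E\cap[0,T]|\le2\alpha T$ for every $T>0$. With $\pi^*(t)=\sup_{t'\ge t}\pi(t')$, integration over the level sets of $\pi^*$ yields
\[
 P(A)\le2\alpha\int_0^\infty\pi^*(t)\,dt .
\]
If $\pi$ is non-increasing on its support, the integral is at most one. Otherwise it equals $b\,\pi(b)$. The variable $b-t$ is then a truncated exponential, whose hazard rate increases from the initial value $\pi(b)$. Its mean $b$ is therefore at most $1/\pi(b)$, and again the integral is at most one.

For a general log-concave $P$ with mean $m$, take $c>w\cdot m$, condition on a large ball, and let its radius grow. This gives $P(A_c)\le2\alpha$. Letting $c$ decrease to $w\cdot m$, and repeating the argument for $-w$, proves the bound $4\alpha$.

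\paragraph{Contact with lines.}
It remains to prove $\ell(r)=O(r^{1/k})$ in Theorem~\ref{th:lines}(c). Near a point $m\in M$ the manifold is the zero set of a smooth submersion $H$, and $|H|$ is comparable to the distance from the manifold. For each unit vector $v$ there are, by assumption, a component $H_i$ and an order $1\le j\le k$ with $\partial_v^jH_i(m)\ne0$. This derivative stays bounded away from zero on the product of a small open ball around $m$ and a neighbourhood of $v$.

Finitely many such products cover $M\times S^{n-1}$, and hence $M_r\times S^{n-1}$ for small $r$. In each ball $|H_i|=O(r)$ on $M_r$, and a line meets the ball in an interval. The sublevel set estimate \cite{ccw} states that if $|g^{(j)}|\ge c$ on an interval, then $\{|g|\le y\}$ has measure at most $C_j(y/c)^{1/j}$ there, with $C_j$ depending only on $j$. Each product thus contributes a length $O(r^{1/j})=O(r^{1/k})$ to $L\cap M_r$, uniformly in the line $L$. Summing over the finite cover gives the result.

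\end{document}
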